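# Learning Context-Dependent Meanings Before Syntax

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin and Becerra-Bonache proved that a meaning function given by a finite-state transducer can be learned from pairs of situations and utterances, under three assumptions about the transducer and three about the examples. In particular, the meaning of a word could not depend on the words before it. We give an algorithm that retains their guarantee and also learns the meaning function of *every* meaning transducer, provided the examples for each utterance satisfy two conditions, variation and contrast. Meanings are learned up to reversal, for all utterances that can denote. A polynomial number of suitable examples forces convergence. The running time is polynomial apart from a factor exponential in the smaller of the utterance length and the number of things in a situation. We show that contrast cannot be dropped, and that the exponential factor cannot be removed unless NP = RP. For independent random examples with a known gap between true and accidental matches, a variant of the algorithm needs no contrast and tolerates noisy situations.

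## 1 Introduction

In 2008, Angluin and Becerra-Bonache [4] asked whether a learner can come to understand utterances without first acquiring their grammar. In their model a finite-state transducer translates each utterance into a description of some things and their relations. The learner hears utterances in situations that they describe, but never sees a translation. Their main result [4, Theorem 3] is that a cross-situational algorithm finitely converges to a correct meaning function under six assumptions. They left open how to relax these assumptions, how many examples are needed, and how to handle situations with many things.

Their first assumption is that the output for a word does not depend on the state of the transducer. This reduces the target to a lexicon, and excludes such ordinary cases as the following Spanish pair.

> *la naranja* (the orange)
>
> *la caja naranja* (the orange box)

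Their second and third assumptions restrict the ways in which words may occur together. Even in their small experimental domain, the six assumptions fail for Arabic and Greek.

Later work by the same authors [5] adds production and corrections, and evaluates the learner experimentally. Cross-situational learning was given an algorithmic treatment by Siskind [17], and its learning times have been analyzed by Blythe, Smith and Smith [9]. These works concern lexicons. Algorithms for transducers, such as that of Oncina, García and Vidal [15] and the query algorithm of Aristote [6], are given the outputs. The general bounds of Wu, Grama and Szpankowski [19] for prediction from noisy observations concern algorithms that range over a whole hypothesis class, which here is exponentially large. We know of no earlier efficient algorithm with a convergence proof for state-dependent meanings in the model of [4].

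We remove all three assumptions about the transducer, and make two about the examples. *Variation* says that whatever an utterance does not assert is absent from some situation in which it is used. *Contrast* says that each part of what it does assert is sometimes needed to make the description unique. Our results are as follows.

- One algorithm succeeds under the six assumptions of [4], and also for every meaning transducer under variation and contrast. In the latter case it learns, up to reversal, the meaning of each utterance that can denote. It has converged once polynomially many suitable examples have appeared, whatever other examples accompany them (Theorem 9).
- Its running time is $2^{O(\kappa)}$ times a polynomial, where $\kappa$ is essentially the smaller of the utterance length and the number of things. No polynomial-time learner has the same guarantee unless NP = RP (Theorem 12).
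- Under variation alone no learner succeeds for all transducers. Even with a known bound on the number of states, exponentially many examples can be required (Theorem 3).
- For independent random examples in which true meanings match more often than accidental ones, by a known margin, contrast is unnecessary and situations may be noisy (Theorem 13).

Bare convergence under variation and contrast could be had from Gold's method of enumeration [13]. The difficulty is efficiency. The data reveal neither the order of the properties of a thing, nor their repetitions, nor the end from which a description is read. Moreover, the utterances that can denote need not form a regular language. We overcome these obstacles by showing that what *can* be observed is computed by a small weighted automaton.

Several ingredients come from earlier work. Frank and Goodman [12] studied the inference of word meanings from the informativeness of speakers, which is the idea behind contrast. We learn weighted automata by the method of Beimel et al. [7], a descendant of Angluin's algorithm [2]. Simulating a query learner from examples follows Goldman and Mathias [14], and we measure data by the characteristic sets of de la Higuera [11]. The use of frequencies in place of negative evidence is also old; see [3].

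Section 2 presents the model. Section 3 examines what variation and contrast tell the learner. Section 4 gives the algorithm and its analysis, Section 5 treats random examples, and Section 6 discusses what remains open.

## 2 Meanings, Patterns and Situations

### 2.1 Meaning transducers

We use the model of [4]. There are finite sets $W$ of **words**, $P$ of **unary predicates** and $R$ of **primary binary predicates**. Each $r\in R$ has a converse $r^t$, and $(r^t)^t=r$. Let $Y=P\cup R\cup R^t$. We take $W$ and $Y$ to be nonempty and ordered. An **utterance** is an element of $W^*$. Utterances are ordered by length and then lexicographically.

A **meaning transducer** $M$ is a deterministic finite automaton over $W$ in which each transition outputs one element of $Y$ or the empty string $\varepsilon$. We write $L(M)$ for its language, $M(u)$ for its output on $u$, and $n$ for its number of states. The learner knows neither $L(M)$ nor $n$. A **lexicon** is a map $W\to Y\cup\{\varepsilon\}$, applied to utterances word by word.

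As a running example, let $M_1$ accept Spanish noun phrases joined by *sobre* (output $ab$, for above) or *bajo* (output $ab^t$). A noun phrase consists of *la*, a noun and an optional adjective. The word *caja* outputs $box$. The word *naranja* outputs $fruit$ after the article and $orange$ after a noun.

### 2.2 Patterns

A **pattern** with $k\ge1$ **positions** is a sequence
$$z=(A_1,r_1,A_2,\ldots,r_{k-1},A_k),\qquad A_i\subseteq P,\quad r_i\in R\cup R^t.$$
It stands for the atoms $p(x_i)$ with $p\in A_i$, together with the atoms $r_i(x_i,x_{i+1})$. Its **size** $|z|$ is the number of these atoms.

Cutting $M(u)$ at its binary predicates gives a pattern $y(u)$, the **meaning** of $u$. Its atoms are those produced by the path-mapping of [4], and $|y(u)|\le|u|$. We read an empty output as $(\emptyset)$. In [4] such an utterance mentions no thing, so this convention only admits additional examples.

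The **reversal** of $z$ is $z^t=(A_k,r_{k-1}^t,\ldots,r_1^t,A_1)$. We write $z\equiv z'$ if $z'\in\{z,z^t\}$. A pattern is **symmetric** if it has at least two positions and equals its reversal.

We call $z$ a **subpattern** of $y$, written $z\sqsubseteq y$, if it is obtained from $y$ or $y^t$ by keeping a consecutive run of positions and deleting zero or more unary predicates. It is **proper** if $z\not\equiv y$. An **extension** of $z$ adds one unary predicate to a position, or adds a binary predicate and an empty position at one end.

### 2.3 Situations and examples

A **situation** $S$ is a finite nonempty set of things together with a set of ground atoms over $P\cup R$ about them. We allow things that occur in no atom. The atom $r^t(t,t')$ holds when $r(t',t)$ is in $S$.

A **match** of $z$ in $S$ is a sequence of distinct things $t_1,\ldots,t_k$ for which all atoms of $z$ hold. Let $\#(z,S)$ be the number of matches. The **canonical situation** $S_z$ has one thing for each position of $z$ and just the atoms that $z$ requires. Disjoint union of situations is written $\sqcup$.

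An **example** for $M$ is a pair $(S,u)$ with $u\in L(M)$ and $\#(y(u),S)=1$. As in [4], $u$ then denotes the first or the last thing of the match, according to a fixed parameter of the teacher. An utterance is **usable** if it belongs to some example for $M$.

**Lemma 1.** *Let $y$ and $z$ be patterns.*

1. *$\#(z,S)=\#(z^t,S)$ and $\#(z,S\sqcup S')=\#(z,S)+\#(z,S')$.*
2. *If $z\sqsubseteq y$, then $z$ has a match wherever $y$ does. Also, $z$ has a match in $S_y$ if and only if $z\sqsubseteq y$.*
3. *If $z$ is a proper subpattern of $y$, then $|z|<|y|$ and some extension of $z$ is a subpattern of $y$.*
4. *An utterance $u\in L(M)$ is usable if and only if $y(u)$ is not symmetric. In that case $(S_{y(u)},u)$ is an example.*

*Proof.* Reversing a match of $z$ gives a match of $z^t$, and a match stays within one connected component. This gives (1). For (2), a match of $y$ restricts to a match of any subpattern, and a match in $S_y$ runs along the underlying path in one direction.

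For (3), place $z$ inside $y$ or $y^t$. Either a unary predicate has been deleted and can be restored, or the run omits a neighboring position, which can be added with an empty set. Each extension increases the size by one.

For (4), let $y=y(u)$. If $y$ is symmetric, the reversal of a match is a different match. If $y$ has one position, it has one match in $S_y$. Otherwise a second match in $S_y$ must traverse the path backwards. This forces $r_i=r_{k-i}^t$ and $A_i\subseteq A_{k+1-i}$ for all $i$, and hence $y=y^t$. □

For $M_1$ and $i,j\ge1$, the utterance *la caja* (*sobre la caja*)$^i$ (*bajo la caja*)$^j$ is usable exactly when $i\ne j$. Thus the usable utterances need not form a regular language.

## 3 Two Kinds of Evidence About Meanings

The learner receives a sequence of examples. Let $E$ be the set of all examples in the sequence, and $D$ the finite set received so far.

A **hypothesis** $H$ describes a partial map from utterances to patterns that can be evaluated in polynomial time. It is **correct** if $H(u)\equiv y(u)$ for every usable $u$. In general one cannot ask for more. For instance, two transducers that accept one utterance, with outputs $\langle p,r\rangle$ and $\langle r^t,p\rangle$, have exactly the same examples.

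A learner **finitely converges** if its hypothesis is eventually constant. For a learner whose output depends only on $D$, a finite set $E_0\subseteq E$ is a **characteristic subset** if the output is the same for all finite $D$ with $E_0\subseteq D\subseteq E$. Such a learner has converged as soon as $E_0$ has appeared.

### 3.1 Variation

**Assumption V (variation).** *Every usable utterance $u$ occurs in $E$, and for every pattern $z\not\sqsubseteq y(u)$ there is $(S,u)\in E$ with $\#(z,S)=0$.*

The assumption concerns utterances rather than words, because a transducer may treat a single utterance as an exception. A unary predicate that holds of every thing, such as *big* in [4], affects no match. When using Assumption V, or its random counterpart in Section 5, we regard such predicates as erased from the situations and from the outputs of $M$.

For $u$ occurring in $D$, define $z_D(u)$ by the following **greedy search**. Begin with $(\emptyset)$. Try the extensions of the current pattern in a fixed order, and move to the first one that has a match in every situation paired with $u$ in $D$. Repeat until there is none or the size reaches $|u|$. Put
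$$c(u)=1+2|Y||u|^2.$$

**Lemma 2.** *Under Assumption V, each usable $u$ has a set $E_u\subseteq E$ of at most $c(u)$ examples such that, for all finite $D$ with $E_u\subseteq D\subseteq E$, the utterance $u$ occurs in $D$ and $z_D(u)\equiv y(u)$.*

*Proof.* Consider the search that accepts an extension exactly when it is a subpattern of $y(u)$. By Lemma 1(3) it ends at a pattern equivalent to $y(u)$. It tries at most $|u|(|u||P|+4|R|)\le c(u)-1$ extensions.

Put into $E_u$ one example with utterance $u$, and for each rejected extension an example with utterance $u$ in which it has no match. Accepted extensions match in every situation paired with $u$, by Lemma 1(2). The search on $D$ therefore makes the same decisions. □

### 3.2 Why variation is not enough

Lemma 2 recovers each meaning eventually, but the learner cannot tell when this has happened. That is an obstacle to learning all meanings at once.

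**Theorem 3.**

1. *No learner, computable or not, finitely converges to a correct hypothesis for every meaning transducer and every sequence satisfying Assumption V.*
2. *Let $k\ge2$. Suppose a learner has a characteristic subset yielding a correct hypothesis for every transducer with at most $2k+1$ states and every $E$ satisfying Assumption V. Then for some such transducer and $E$, every characteristic subset has at least $2^k$ examples.*

*Proof.* Let $P=\{s,p\}$, and let $S^-$ and $S^+$ be the canonical situations of $(\{s\})$ and $(\{s,p\})$. Each transducer below outputs $s$ on the first word. Its set of all examples satisfies Assumption V, by Lemma 1(2) and (4).

For (1) we use Gold's argument [13]. Let $N_\infty$ accept $\{a^i:i\ge1\}$ and output nothing after $s$. For $j\ge2$, let $N_j$ also output $p$ on the $j$th word. The example set $E_\infty$ of $N_\infty$ consists of all pairs $(S^\pm,a^i)$. The example set $E_j$ of $N_j$ omits the pairs $(S^-,a^i)$ with $i\ge j$.

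Suppose a learner succeeds for all $N_j$. Build a sequence in stages $j=2,3,\ldots$. At stage $j$, first append both pairs $(S^\pm,a^{j-1})$. Everything listed so far belongs to $E_j$. Continue with an enumeration of $E_j$ until the hypothesis assigns $(\{s,p\})$ to $a^j$, as it eventually must. The resulting sequence lists $E_\infty$, and the learner is incorrect for $N_\infty$ infinitely often.

For (2), let $N$ accept $\{a,b\}^k$ and output only $s$, and let $E$ be its finite set of examples. For $x\in\{a,b\}^k$, let $N_x$ also output $p$ on the last word when the input is $x$. This takes $2k+1$ states, and the example set is $E_x=E\setminus\{(S^-,x)\}$.

A characteristic subset of $E$ with fewer than $2^k$ examples lies in some $E_x$. The hypothesis on input $E_x$ must then be correct for both $N$ and $N_x$, which is impossible. □

### 3.3 Contrast

The definition of an example provides a second kind of evidence, which the algorithm of [4] does not use: the match is unique. If *la caja naranja* is said in the presence of two boxes, it must mean more than $(\{box\})$.

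**Assumption C (contrast).** *For every usable $u$ and every proper subpattern $z$ of $y(u)$ there is $(S,u)\in E$ with $\#(z,S)\ge2$.*

Assumptions V and C place no restriction on $M$. The set of all examples for $M$ satisfies both, as the examples $(S_{y(u)},u)$ and $(S_{y(u)}\sqcup S_z,u)$ show. Neither assumption requires these particular situations to occur.

An example $(S,u)$ **refutes** $H$ if $H(u)$ is undefined, or $|H(u)|>|u|$, or $\#(H(u),S)\ne1$.

**Lemma 4.** *Let $u$ be usable. If $H(u)\equiv y(u)$, no example $(S,u)$ refutes $H$. Conversely, suppose that no $(S,u)\in E$ refutes $H$. Then $H(u)\sqsubseteq y(u)$ under Assumption V, and $H(u)\equiv y(u)$ under Assumptions V and C.*

*Proof.* The first claim follows from Lemma 1(1). For the converse, $u$ occurs in $E$, so $H(u)$ is defined and has exactly one match in each situation paired with $u$. Assumption V excludes $H(u)\not\sqsubseteq y(u)$, and Assumption C excludes proper subpatterns. □

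## 4 An Algorithm for All Meaning Transducers

### 4.1 A linear representation of meanings

Number the unary predicates by $i(p)\in\{0,\ldots,|P|-1\}$. Give a set $A\subseteq P$ the digit
$$\langle A\rangle=1+\sum_{p\in A}2^{i(p)},$$
and give the binary predicates distinct digits $\langle r\rangle\in\{1,\ldots,2|R|\}$. Let $B=2^{|P|}+2|R|+1$. Define $code(z)$ to be the integer with base-$B$ digits $\langle A_1\rangle\langle r_1\rangle\cdots\langle A_k\rangle$, most significant first. No digit is zero, so $code$ is injective.

Let $a=code(z)$ and $b=code(z^t)$. Let $o$ be $1$ if $z$ has one position and $0$ otherwise. Define
$$\Phi(z)=\big((a-b)^2,\ (a-b)^2(a+b),\ oa\big).$$

**Lemma 5.** *$\Phi(z)=0$ if and only if $z$ is symmetric. If $z$ is not symmetric, then $\Phi(z')=\Phi(z)$ if and only if $z'\equiv z$. Given a nonzero rational vector, one can find a preimage under $\Phi$, or determine that there is none, in polynomial time.*

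*Proof.* Reversal exchanges $a$ and $b$ and so preserves $\Phi$. If $z$ has one position, then $\Phi(z)=(0,0,a)$ with $a>0$. Otherwise the third coordinate is zero, and the first is nonzero exactly when $z\ne z^t$. In that case a square root and a division give $|a-b|$ and $a+b$, and hence $\{a,b\}$. For an arbitrary vector, carry out this decoding and check the result. □

Define
$$F(u)=\begin{cases}\Phi(y(u))&\text{if }u\in L(M),\\ 0&\text{otherwise.}\end{cases}$$
By Lemmas 1(4) and 5, $F(u)\ne0$ exactly when $u$ is usable. Thus $F$ vanishes on every string that the learner can never hear, whether it is ungrammatical or merely symmetric.

A **weighted automaton** of dimension $m$ is a triple $\mathcal A=(\iota,\mu,\rho)$ of rational matrices: a row vector $\iota$ of length $m$, an $m\times m$ matrix $\mu(w)$ for each word $w$, and an $m\times3$ matrix $\rho$. It computes
$$\mathcal A(w_1\cdots w_\ell)=\iota\,\mu(w_1)\cdots\mu(w_\ell)\,\rho.$$
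See [8] for the standard constructions. The hypothesis $H_{\mathcal A}$ decodes $\mathcal A(u)$ by Lemma 5, and is undefined if this vector is zero or has no preimage. For usable $u$, we have $H_{\mathcal A}(u)\equiv y(u)$ if and only if $\mathcal A(u)=F(u)$.

**Lemma 6.** *For every meaning transducer with $n$ states, $F$ is computed by a weighted automaton of dimension*
$$d=n\binom{2|P|+7}{3}.$$

*Proof.* Let $z=(A_1,\ldots,A_k)$ be the pattern output so far. We keep the following $2|P|+5$ registers:

- the constant $1$, and the numbers $a,b,o$ for $z$;
- $f=B^{2k-2}$, the place value of $\langle A_k\rangle$ in $b$;
- for each $p\in P$, the indicator $e_p$ of $p\in A_k$, and $f_p=fe_p$.

Initially $a=b=o=f=1$, and all $e_p$ and $f_p$ are zero. A unary output $p$ performs the simultaneous updates
$$a\leftarrow a+2^{i(p)}(1-e_p),\qquad b\leftarrow b+2^{i(p)}(f-f_p),\qquad e_p\leftarrow1,\qquad f_p\leftarrow f.$$
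A binary output $r$ performs
$$a\leftarrow B^2a+B\langle r\rangle+1,\qquad b\leftarrow b+(B\langle r^t\rangle+B^2)f,\qquad f\leftarrow B^2f,$$
and sets $o$ and all $e_p,f_p$ to zero. An empty output changes nothing.

Since $1$ is a register, every update is linear in the registers. It therefore induces a linear map on the $\binom{2|P|+7}{3}$ monomials of degree three in the registers.

Take one block of such monomials for each state of $M$. The block of the current state holds their values, and all other blocks are zero. Each word acts linearly on this vector. Each coordinate of $\Phi$ is a cubic form in the registers, the last being $o\cdot a\cdot1$. Let $\rho$ evaluate these forms on the blocks of final states and vanish on the others. □

**Lemma 7.** *If a weighted automaton $\mathcal A$ of dimension at most $d$ differs from $F$ on a usable utterance, then it differs from $F$ on a usable utterance of length less than $2d^2$.*

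*Proof.* For some coordinates $i$ and $j$, the function $(\mathcal A_i(u)-F_i(u))F_j(u)$ is not identically zero. Wherever it is nonzero, $u$ is usable and $\mathcal A(u)\ne F(u)$. A direct sum followed by a Kronecker product gives a scalar-valued automaton for it of dimension at most $2d^2$.

The span of the row vectors reached by strings of length at most $\ell$ grows strictly with $\ell$ until it becomes constant. Hence strings of length less than $2d^2$ span all reachable vectors, and the function is nonzero on one of them. □

### 4.2 Description of the algorithm

**Tables.** We recall the construction of [7] in the form that we need. Let $G:W^*\to\mathbb Q^3$. A **test** is a pair $e=(v,j)$ with $v\in W^*$ and $j\in\{1,2,3\}$. We put $G(x,e)=G_j(xv)$.

A **table** for $G$ consists of strings $x_1,\ldots,x_m$ and tests $e_1,\ldots,e_m$ such that the matrix $X=(G(x_i,e_j))$ is invertible. Write
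$$row(x)=(G(x,e_j))_{j\le m},\qquad col(e)=(G(x_i,e))_{i\le m}.$$
The automaton of the table has $\iota=row(\varepsilon)X^{-1}$. The $i$th row of $\mu(w)$ is $row(x_iw)X^{-1}$, and the $i$th row of $\rho$ is $G(x_i)$. The empty table gives the zero function.

If $G$ is computed by an automaton of dimension $d$, then $X$ factors through $\mathbb Q^d$, so $m\le d$.

**Lemma 8.** *Let $\mathcal A$ be the automaton of a table of size $m$, and suppose $\mathcal A(u)\ne G(u)$. A deterministic procedure enlarges the table by one string, of the form $\varepsilon$ or $x_iw$, and one test, whose string is a suffix of $u$. To choose them it consults $O((m+1)\log(|u|+2))$ further values of $G$, at $u$ and at strings $x_iv$ with $v$ a suffix of $u$.*

*Proof.* Let $u=w_1\cdots w_\ell$, and let $j$ be the first coordinate on which $\mathcal A(u)$ and $G(u)$ differ. For $0\le s\le\ell$ put
$$\iota_s=\iota\,\mu(w_1)\cdots\mu(w_s),\qquad e^{(s)}=(w_{s+1}\cdots w_\ell,\ j),\qquad g_s=\iota_s\,col(e^{(s)}).$$
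Put $g_{-1}=G_j(u)$. Since $g_\ell=\mathcal A_j(u)\ne g_{-1}$, binary search finds $s\ge0$ with $g_{s-1}\ne g_s$. Let $e=e^{(s)}$ and
$$\Delta(x)=G(x,e)-row(x)X^{-1}col(e).$$

If $s=0$, then $\Delta(\varepsilon)=g_{-1}-g_0\ne0$. If $s>0$, then
$$g_{s-1}-g_s=\sum_i\iota_{s-1}[i]\,\Delta(x_iw_s),$$
so $\Delta(x_iw_s)\ne0$ for some $i$, and we take the first such $i$. In either case we have a string $x$ with $\Delta(x)\neq0$. Adding $x$ and $e$ gives a matrix of determinant $\Delta(x)\det X\ne0$. □

**The lexicon of [4].** Our algorithm first tries the lexicon computed in [4], which is defined as follows. A predicate is *background* if it occurs in every situation of $D$. Words are put in the same class if they occur in the same utterances of $D$. If some non-background unary predicate occurs in all situations in which a class is used, one word of the class receives one such predicate. This gives a lexicon $g$ with only unary outputs.

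A sequence of distinct things is *compatible* with $(S,u)$ if $g(u)$ can be cut into consecutive, possibly empty, pieces that hold of the successive things. A predicate $q\in R\cup R^t$ is *possible* for $(S,u)$ if it holds of two consecutive things, in order, in some compatible sequence.

Now consider a class that has no unary predicate. If some non-background $q$ is possible for all examples in which the class is used, one of its words receives such a $q$. All other words receive $\varepsilon$. We make each choice by the fixed orders, and call the result $\gamma_D$.

**The algorithm.** On input $D$:

1. Compute $\gamma_D$. If no example in $D$ refutes it, output it and stop.
2. Set $F_D(u)=\Phi(z_D(u))$ for each $u$ occurring in $D$, and $F_D(u)=0$ for all other strings.
3. Start with the empty table for $F_D$, and let $\mathcal A$ be the automaton of the current table. Call $u$ **eligible** if $\mathcal A(u)\ne F_D(u)$ and some $(S,u)\in D$ refutes $H_{\mathcal A}$. While there is an eligible utterance, enlarge the table by Lemma 8, using the least one. Then output $H_{\mathcal A}$.

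When there are infinitely many usable utterances, $F_D$ is always wrong on infinitely many of them. For this reason a disagreement with $F_D$ alone never causes a revision. A refutation is also required.

### 4.3 Convergence of the algorithm

Let $\kappa$ be the maximum, over $(S,u)\in D$, of the smaller of $|u|+2$ and the number of things in $S$. The size of the input includes the alphabets.

**Theorem 9.** *Let $M$ be any meaning transducer with $n$ states, let $d=n\binom{2|P|+7}{3}$, and let $E$ be the set of examples in a sequence of examples for $M$.*

*(a) Under Assumptions 1–6 of [4], the algorithm finitely converges to a lexicon whose output is $M(u)$ for every $u\in L(M)$. There is a characteristic subset of $O(|W|^2+|W||Y|)$ examples.*

*(b) Under Assumption V, it finitely converges to a hypothesis that no example in $E$ refutes, and that assigns to each usable utterance a subpattern of its meaning.*

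*(c) Under Assumptions V and C, it finitely converges to a correct hypothesis. There is a characteristic subset of*
$$O\big(|W|^2+d^6|Y|(|W|+\log d)\big)$$
*examples.*

*(d) On every finite set $D$ it runs in time $2^{O(\kappa)}$ times a polynomial in the size of the input.*

We first dispose of step 1.

**Lemma 10.** *For every $E$ there are a lexicon $\gamma_E$ and a set $E_1\subseteq E$ of $O(|W|^2+|W||Y|)$ examples such that $\gamma_D=\gamma_E$ for all finite $D$ with $E_1\subseteq D\subseteq E$.*

*Proof.* Choose one example of each of the following kinds, whenever $E$ has one:

- for each word, an example containing it;
- for each pair of words, an example containing just one of them;
- for each predicate, an example whose situation lacks it;
- for each word and unary predicate, an example containing the word and lacking the predicate.

These fix the classes, the background predicates and $g$. With $g$ fixed, choose also, for each class and binary predicate, an example using the class for which that predicate is not possible, if there is one. This fixes all remaining choices. □

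*Proof of Theorem 9(a)–(c).* Under the assumptions of (a), [4, Theorem 3] states that $\gamma_D$ converges to a lexicon that agrees with $M$ on $L(M)$. By Lemma 10 this lexicon is $\gamma_E$. No example refutes it, so step 1 outputs it whenever $D\supseteq E_1$. This proves (a).

Now assume V. Define the **ideal run** for $E$ as follows. Start with the empty table for the true function $F$. While some example of $E$ refutes $H_{\mathcal A}$, take the least utterance $u$ in such an example, and enlarge the table using $u$. We call $u$ a *counterexample*.

By Lemma 4, each counterexample satisfies $\mathcal A(u)\ne F(u)$, so Lemma 8 applies. By Lemma 6 the run stops after at most $d$ enlargements. No example in $E$ refutes its final hypothesis $H^*$.

Let $T$ be the finite set of usable utterances at which the ideal run evaluates $F$. It includes the counterexamples. Let $E_2$ consist of the sets $E_u$ of Lemma 2 for $u\in T$, together with one refuting example for the counterexample of each round.

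Suppose $E_2\subseteq D\subseteq E$. Then $F_D$ agrees with $F$ on every string that the ideal run evaluates. For usable strings this follows from Lemma 2. Any other string is absent from $D$, so both functions vanish on it.

We claim that step 3 reproduces the ideal run. Suppose the two have the same table, and hence the same automaton. If the ideal run stops, nothing in $D$ refutes the hypothesis, and step 3 stops too. Otherwise let $u$ be the ideal counterexample. Its refuting example is in $D$, and $\mathcal A(u)\ne F(u)=F_D(u)$, so $u$ is eligible. No earlier utterance is eligible, because $D\subseteq E$. The procedure of Lemma 8 then receives the same values in both runs and makes the same enlargement. The claim follows by induction.

If no example in $E$ refutes $\gamma_E$, then $E_1$ is a characteristic subset, with output $\gamma_E$. Otherwise $E_1\cup E_2$, together with one example refuting $\gamma_E$, is a characteristic subset, with output $H^*$. In both cases no example in $E$ refutes the output. Lemma 4 now gives (b), and also the correctness asserted in (c).

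It remains to bound $E_2$ under V and C. By Lemma 4, the ideal counterexample is now the least usable $u$ with $\mathcal A(u)\ne F(u)$. Thus the ideal run and $T$ depend only on $M$. By Lemma 7 each counterexample has length less than $2d^2$.

By Lemma 8, $|x_i|\le i-1$. Building the automata requires $F$ only at strings $xv$, where $x$ is $\varepsilon$, $x_i$ or $x_iw$, and $v$ is empty or the string of a test. There are $O(d^2|W|)$ such strings in the whole run. The enlargements use $O(d^2\log d)$ more. Hence
$$|T|=O\big(d^2(|W|+\log d)\big),\qquad |u|\le3d^2\ \text{ for all }u\in T.\tag{1}$$
Each $E_u$ with $u\in T$ therefore has $O(|Y|d^4)$ examples, and the bound follows. □

The parameter that selects the first or last thing has played no part so far. If the teacher points at the denoted thing, as [4] allows for learning denotations, the ambiguity of reversal disappears.

**Corollary 11.** *Suppose that Assumptions V and C hold and each example indicates the denoted thing. Then the teacher's denotation function, on all usable utterances and in all situations, can be learned within the bounds of Theorem 9(c) and (d).*

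*Proof.* Replace $y(u)$ by its reversal if the teacher denotes the last thing. Append the coordinate $a-b$ to $\Phi$. The new $\Phi$ vanishes exactly on symmetric patterns and is injective on the others. Lemma 6 holds with the same $d$, because $\pm(a-b)\cdot1\cdot1$ is a cubic form.

Omit step 1. In step 2, take one example with utterance $u$, and reverse $z_D(u)$ if it has a unique match there that ends at the denoted thing. Let an example also refute a hypothesis whose match does not begin at the denoted thing.

A match with at least two positions has distinct ends. Hence step 2 returns exactly $y(u)$ whenever $z_D(u)\equiv y(u)$, and every example with utterance $u$ refutes the wrong orientation. Lemmas 2 and 4 thus hold with equality in place of $\equiv$, and the rest of the analysis is unchanged. □

### 4.4 Running time

We use color-coding [1]. For $k\le N$ one can construct, in time $2^{O(k)}N^{O(1)}$, a family of colorings of an $N$-element set with $k$ colors such that every subset of size at most $k$ receives distinct colors under some member of the family.

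*Proof of Theorem 9(d).* Consider an example $(S,u)$ with $N$ things, and let $k=\min(N,|u|+2)$. Every pattern matched against $S$ has at most $|u|+1$ positions, so its matches have at most $k$ things.

For each coloring, dynamic programming over the set of colors used and the last thing chosen finds a match with distinct colors, if there is one. This finds a match, or shows that there is none, in time $2^{O(k)}$ times a polynomial. To test whether a match $t_1,t_2,\ldots$ is unique, repeat the computation for each $i$ with $t_i$ forbidden at position $i$.

A compatible sequence showing that $q$ is possible can be shortened to at most $|u|+2$ things. Delete all things with empty pieces, except the two related by $q$. The same dynamic program then applies, if it also records the position in $g(u)$ and whether a consecutive pair satisfying $q$ has occurred.

All other work is polynomial. The values of $F_D$ have polynomially many bits. The strings of a table for $F_D$ are distinct prefixes of utterances in $D$, since any other string has a zero row. This bounds the number of rounds. In each round the entries of $\iota$ and $\mu(w)$ are ratios of determinants of values of $F_D$, with common denominator $\det X$. Thus the automaton can be built, evaluated and decoded in polynomial time. □

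In particular, the time is polynomial for utterances of logarithmic length, however many things are present. It was observed in [4] that matching is NP-hard. That observation leaves open whether a learner could avoid the difficulty, and we now show that it cannot.

**Theorem 12.** *Suppose a polynomial-time learner has a characteristic subset yielding a correct hypothesis for every meaning transducer and every $E$ satisfying Assumptions V and C. Then NP = RP.*

*Proof.* Let $\Gamma$ be a directed graph with $m\ge2$ vertices. Let $h$ be the number of Hamiltonian paths starting at a given vertex $v$, and suppose $h\in\{0,1\}$. Computing $h$ in polynomial time under this promise implies NP = RP. This follows from the theorem of Valiant and Vazirani [18] and the parsimonious reduction of satisfiability to Hamiltonian path [16, Chapter 18].

Let $P=\{p\}$ and $R=\{r,s\}$. Let $z_0=(\emptyset,r,\emptyset,\ldots,r,\{p\})$ have $m$ positions, and let $y_1$ consist of two copies of $z_0$ joined by $s$. From $y_1$ form four patterns:

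- $y_0$, by deleting the second $p$;
- $z_1$, by deleting the first $p$;
- $z_2$, by deleting the first position;
- $z_3$, by deleting the last position.

Let $S_\Gamma$ consist of $S_{z_0}$, the graph $\Gamma$ with $r$ on each arc and $p$ on each vertex, and an $s$-atom from the last thing of $S_{z_0}$ to $v$. Put
$$S'=S_{y_1}\sqcup S_{z_1}\sqcup S_{z_2}\sqcup S_{z_3},\qquad S''=S_{y_0}\sqcup S_\Gamma.$$
Let $M$ accept only $u=a^{|y_1|}$, with meaning $y_h$, and let $E=\{(S',u),(S'',u)\}$. The set $E$ can be constructed without knowing $h$.

Each summand has one $s$-atom, which fixes the middle of any match of $y_0$ or $y_1$. Both patterns have one match in $S'$ and $h$ matches in $S_\Gamma$. In $S_{y_0}$ they have one match and no match, respectively. So $y_h$ has exactly one match in each of $S'$ and $S''$, and $E$ consists of examples for $M$.

We check Assumption V. Any pattern with a match in $S'$ is a subpattern of $y_1$, which settles the case $h=1$. Let $h=0$, and suppose $z\sqsubseteq y_1$ but $z\not\sqsubseteq y_0$. A placement of $z$ in $y_1$ must use the second $p$. It cannot lie within the second copy of $z_0$, because $z_0\sqsubseteq y_0$. It therefore covers the $s$-atom and all positions of the second copy. A match of $z$ in $S_\Gamma$ would give a Hamiltonian path from $v$. As $z$ has no match in $S_{y_0}$ either, it has none in $S''$.

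We check Assumption C. A subpattern of $z_1$, $z_2$ or $z_3$ has at least two matches in $S'$. This covers every proper subpattern of $y_0$. The only remaining proper subpatterns of $y_1$ are $y_0$ and its reversal, and these have two matches in $S''$ when $h=1$.

The input $D=E$ contains the characteristic subset. The learner's hypothesis therefore assigns $u$ a pattern equivalent to $y_h$, whose size reveals $h$. □

## 5 Learning from Random and Noisy Samples

When examples are random, frequencies tell the learner which results of the greedy search it can trust. Contrast is then unnecessary, and an utterance need not even be true of the situation in which it is heard.

**Assumption N (noisy variation).** *The pairs $(S,u)$ are independent and identically distributed, and the utterances of positive probability are exactly the usable ones. The learner is given rationals $0\le\beta<\alpha\le1$ such that, for every usable $u$ and every $z\not\sqsubseteq y(u)$,*
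$$\Pr[\#(y(u),S)\ge1\mid u]\ge\alpha,\qquad \Pr[\#(z,S)\ge1\mid u]\le\beta.$$

Let $\eta=\alpha-\beta$, and fix a rational $\delta\in(0,1)$. After $m$ pairs, call $u$ **frequent** if it has occurred at least
$$\frac{2}{\eta^2}\left\lceil\log_2\frac{4m^3c(u)}{\delta}\right\rceil$$
times. We change the algorithm in three ways.

- Step 1 is omitted.
- In step 2, $F_D$ is zero except on frequent utterances. The greedy search accepts an extension if it has a match in at least a fraction $(\alpha+\beta)/2$ of the occurrences of $u$.
- In step 3, $u$ is eligible if it is frequent and $\mathcal A(u)\ne F_D(u)$.

The time bound of Theorem 9(d) still holds, by the same proof.

**Theorem 13.** *For every meaning transducer $M$, under Assumption N, the modified algorithm finitely converges to a correct hypothesis with probability 1. Let $T$ be the set in (1), which depends only on $M$, and let $\lambda$ be the least probability of an utterance in $T$. With probability at least $1-\delta$, convergence occurs within*
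$$m_0=O\!\left(\frac1{\lambda\eta^2}\log\frac{2n|Y|}{\lambda\eta\delta}\right)$$
*pairs.*

*Proof.* Suppose that at time $m$ every utterance of $T$ is frequent, and that $F_D(u)=F(u)$ for every frequent $u$. Then $F_D$ agrees with $F$ on all strings evaluated by the ideal run of Theorem 9(c). Each ideal counterexample is the least usable disagreement and is frequent, so it is the least eligible utterance. When the ideal run stops, nothing is eligible. The algorithm therefore outputs the fixed correct hypothesis $H^*$. We bound the probability that either supposition fails.

Condition on the first $m$ utterances. The situations are then independent. For frequent $u$, the error-free search in the proof of Lemma 2 tries a fixed list of at most $c(u)$ patterns. Each has a match with probability at least $\alpha$ if it is a subpattern of $y(u)$, and at most $\beta$ otherwise.

If $u$ has occurred $k$ times, Hoeffding's inequality [10] bounds the probability of a wrong decision on a given pattern by
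$$e^{-k\eta^2/2}\le\frac{\delta}{4m^3c(u)}.$$
At most $m$ utterances are frequent. So some frequent utterance receives a wrong value with probability at most $\delta/(4m^2)$. The sum over all $m$ is less than $\delta/2$.

By the Chernoff bound [10], a given $u\in T$ occurs fewer than $\lambda m/2$ times with probability at most $e^{-\lambda m/8}$. Since $|T|\le1/\lambda$, the sum of these probabilities over $u\in T$ and $m\ge m_0$ is at most $16\lambda^{-2}e^{-\lambda m_0/8}$.

By (1), $\log c(u)=O(\log(2n|Y|))$ for $u\in T$. With a large enough constant in $m_0$, the last sum is at most $\delta/2$, and $\lambda m/2$ exceeds the frequency threshold for all $u\in T$ and $m\ge m_0$. This proves the bound. Both series of failure probabilities converge, so the Borel–Cantelli lemma gives convergence with probability 1. □

Theorem 13 applies to the random teacher of [4, Section 5.2] for all ten of its languages, including Arabic and Greek, once *big* is erased. There a situation has two things, each with one of three shapes and one of three colors, joined by one of two relations. A meaning specifies a shape, and perhaps a color, at each of one or two positions.

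To check Assumption N, let $z\not\sqsubseteq y(u)$. We may suppose that $z$ has at most two positions. If $y(u)$ has two positions, the unspecified colors can be chosen to defeat each possible placement of $z$. If $y(u)$ has one position and $z$ has two, choose the relation that $z$ does not use. If both have one position, choose two things of different shapes, the first satisfying $y(u)$, that both lack some predicate of $z$ absent from $y(u)$. Each denoting pair has positive probability and there are finitely many, so the assumption holds with $\alpha=1$ and some $\beta<1$.

## 6 Discussion and Future Work

Our results support the thesis of [4] for all meaning transducers. Given variation and contrast, the learner comes to understand every usable utterance, although its hypothesis may also assign meanings to ungrammatical strings. It never has to identify $L(M)$. Theorem 3 shows that co-occurrence alone cannot achieve this on arbitrary sequences. The missing evidence can come from the uniqueness of descriptions or from frequencies.

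There are several limitations. Assumptions V and C concern whole utterances and are not consequences of the six assumptions of [4], which is why our algorithm tries the lexicon first. They also exclude worlds in which a mentioned property always entails an unmentioned one. The hypothesis is in general a weighted automaton, and we do not know whether a meaning transducer can be produced as efficiently.

The polynomial in Theorem 9(c) is large, and it bounds the number of examples that matter rather than the wait for them. Likewise, the probability $\lambda$ in Theorem 13 can be exponentially small in $n$. It would be useful to find natural classes of state-dependent transducers for which evidence can be pooled across utterances, so that convergence requires something closer to the few tens of examples observed in [4].
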